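# FACET: Byzantine-Robust Federated Learning Below the Heterogeneity Floor, without Server Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label skewness, honest gradients lie near a simplex whose vertices are the class gradients. Bao, Wu and He locate this simplex with server data and obtain a squared error of order $\beta^2\delta^2$, where $\beta$ is the Byzantine fraction and $\delta$ is the heterogeneity. This is optimal for worst-case label distributions. We ask what is optimal for the random partitions that are normally used to model label skewness. For the Dirichlet partition with parameter $\alpha\le1$ and a fixed number of classes, the answer is $\beta^{2/\alpha}\delta^2$. For the partition with $s$ shards per client and $c$ classes, the answer is zero, up to a Byzantine fraction of order $s/c$. One rule attains both rates without server data: it fits the smallest simplex containing all but $f$ of the gradients. We prove matching lower bounds and stability under noise. Given rough server gradients, convex programs attain the same exponent in polynomial time.

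## 1 INTRODUCTION

In federated learning (FL), a robust aggregation rule (AGR) must tell Byzantine clients from honest clients with unusual data. In general it cannot, so heterogeneity causes an error floor that more clients do not remove (Karimireddy et al., 2022; Allouah et al., 2023).

Bao et al. (2024) observed that label skewness confines the expected honest gradients to an *honest simplex*. Their rule BOBA estimates the vertices from server data and averages the reports that fall near the simplex. Attackers at a vertex still move this average by about $\beta\delta$. The same paper proves that no rule improves on this order in the worst case. It also proves that a rule without server data cannot be both unbiased and robust.

Both impossibility proofs choose the honest clients adversarially. The partitions used in FL experiments have an extra property: many clients hold almost nothing of a given class, so honest gradients accumulate on the facets of the simplex. Attackers who want to shift a facet must outnumber the honest clients next to it. This suggests estimating the facets and returning the centroid of the simplex. Our contributions are as follows.

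- We propose FACET, a two-stage rule that uses neither server data nor knowledge of the partition (Sec. 4).
- For Dirichlet partitions, we prove that its error is $O(\beta^{1/\alpha}\delta)$ plus a noise term, and that the exponent is optimal. For shard partitions only the noise term remains, up to the optimal order of $\beta$ (Sec. 5).
- On these partitions, we recover BOBA's two properties, unbiasedness and $O(\beta\delta)$ robustness, without server data (Sec. 5).
- We give a polynomial-time variant that starts from rough server gradients. Their error does not enter the final bound (Secs. 4.3 and 5).

## 2 RELATED WORKS

**Robust AGRs with non-IID clients.** The floors of Karimireddy et al. (2022), Allouah et al. (2023) and Bao et al. (2024) are worst-case statements. Later work reduces heterogeneity by changing what the clients compute, through reweighted losses (Erbani et al., 2025) or personalized heads (Toso et al., 2026). Liu et al. (2023) use trusted data with IID clients. We leave the clients unchanged.

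**Minimum-volume simplices.** Fitting the smallest enclosing simplex goes back to Craig (1994). Lin et al. (2015) and Fu et al. (2015) proved identifiability for sufficiently scattered data, and our use of Hadamard's inequality comes from this literature. Barbarino et al. (2025) proved stability under noise. Outliers have been handled with penalties (Bioucas-Dias, 2009; Fu et al., 2016), and our linear programs use the hinge penalty of the former. Trimming a volume criterion is the idea behind the minimum-volume ellipsoid (Rousseeuw, 1985). We are not aware of earlier optimal rates for simplex recovery under adversarial points.

**Non-regular estimation.** Singular densities allow unusually fast estimation (Ibragimov and Has'minskii, 1981). Error under contamination is governed by a total variation modulus (Donoho and Liu, 1988; Chen et al., 2018), and our lower bound applies this principle. The main new step in our upper bound is an anti-concentration inequality for all halfspaces, uniform in the number of classes (Appendix A.1).

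## 3 FL WITH RANDOM LABEL SKEWNESS

**Setup.** There are $n$ clients. Of these, $h$ are honest and $n-h\le f$ are Byzantine, and $\beta=(n-h)/n$. There are $c\ge2$ classes. At the current model, $\gamma_z\in\mathbb R^d$ is the expected gradient of class $z$, and $\Gamma=[\gamma_1,\dots,\gamma_c]$. An honest client with label distribution $p_i$ reports
$$g_i=\Gamma p_i+\xi_i .$$
Byzantine clients know everything and report arbitrary vectors. The order of the reports carries no information. Unmarked norms are Euclidean for vectors and spectral for matrices. The letter $C$ denotes absolute constants that may change between uses.

**Partitions.** The $p_i$ are drawn independently from one of two laws.

- *Dirichlet partition* (Hsu et al., 2019): $p_i\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ with $0<\alpha\le1$. Put $\rho=\alpha+1/c$.
- *Shard partition*: $p_i$ is the empirical distribution of $s\le c$ independent uniform classes. This is the with-replacement version of the pathological partition of McMahan et al. (2017). Put $\rho=s/c$.

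In both cases, $\rho$ is roughly the share of the classes that one client holds.

**Target.** The population gradient is the centroid $\mu^*=\Gamma\mathbf 1/c$. Let $\delta=\max_z\|\gamma_z-\mu^*\|$. Bao et al. target $\Gamma\bar p$, where $\bar p$ is the mean of the honest $p_i$. The two targets differ by at most $\delta^2/h$ in mean square, so they have the same floor as $h\to\infty$.

### 3.1 Why the Facets Help

Take $c=2$, no noise and large $h$, and identify the honest simplex with $[0,1]$. Consider the shortest interval containing $n-f$ reports. It has length at most one and misses at most $f$ honest clients. Its midpoint is therefore within $Q$ of $1/2$, where $Q$ is the $(f/h)$-quantile of a class share.

For the Dirichlet partition, $Q\le(2f/h)^{1/\alpha}$ by (3) below. With $f/h=0.15$ and $\alpha=0.1$, the midpoint errs by less than $6\cdot10^{-6}$. The same attackers can move the average by $0.065$.

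With more classes, a small simplex may also tilt its facets or cut off corners, and the analysis has to rule this out.

## 4 PROPOSED FACET ALGORITHM

The inputs are the reports and the numbers $c$ and $f$.

### 4.1 Stage 1: Fitting the Subspace

Among the affine hulls of $c$ reports, choose a hull $\hat{\mathcal P}$ that minimizes the $(n-f)$-th smallest distance to the reports. Project all reports orthogonally onto $\hat{\mathcal P}$.

### 4.2 Stage 2: Fitting the Smallest Simplex

Among the simplices with $c$ vertices in $\hat{\mathcal P}$ that contain at least $n-f$ projected reports, choose one of least volume. Call its vertices $\hat\gamma_1,\dots,\hat\gamma_c$, and output
$$\hat\mu=\frac1c\sum_z\hat\gamma_z .$$
The server does not need to know which vertex belongs to which class.

A second output, $\hat\mu_{\rm avg}$, targets $\Gamma\bar p$. It averages the projected reports whose barycentric coordinates in the fitted simplex have $\ell_1$ norm at most 2.

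### 4.3 Computational Complexity

Stage 1 examines $\binom nc$ hulls. Stage 2 is a semialgebraic problem in $c(c-1)$ variables, solvable with $n^{O(c^2)}$ arithmetic operations (Basu et al., 2006). FACET is thus polynomial for fixed $c$.

Suppose that, as in BOBA, the server has approximate class gradients $\Gamma^0$. Suppose also that it knows a bound $\epsilon$ on $\|\xi_i\|$, and that $f\ge1$. The following variant, **FACET-LP**, solves $c+1$ convex programs of size polynomial in $n,c,d$. We write $x_\pm=\max(\pm x,0)$.

1. Project each $g_i$ onto the affine hull of $\Gamma^0$. Let $x_i\in\mathbb R^c$ be its barycentric coordinates. Discard reports with $\|x_i\|>2$.
2. For each class $z$, let $y^{(z)}$ minimize $\langle y,\mathbf 1\rangle+\frac1{300f}\sum_i\langle y,x_i\rangle_-$ subject to $y_z=1$.
3. Let $\hat x_z$ solve $\langle\mathbf 1,x\rangle=1$ and $\langle y^{(z')},x\rangle=0$ for all $z'\ne z$.
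4. Let $W\in\mathbb R^{d\times c}$ minimize $\sum_i(\|g_i-Wx_i\|-2\epsilon)_+$. Output $\hat\gamma_z=W\hat x_z$ and the mean of these vectors.

## 5 THEORETICAL ANALYSIS

Estimation error controls convergence. For a non-negative $L$-smooth risk $\mathcal L$, step size $1/L$ and gradient error at most $\Delta$, Proposition 5.1 of Bao et al. (2024) gives
$$\frac1T\sum_{j<T}\|\nabla\mathcal L(w_j)\|^2\le\frac{2L\mathcal L(w_0)}T+\Delta^2 .$$
We therefore bound $\Delta$. All proofs are in Appendix A.

**Assumption 5.1 (Bounded noise).** Every honest client has $\|\xi_i\|\le\epsilon$. The noise is otherwise arbitrary. Clients that violate the bound can be counted as Byzantine.

**Assumption 5.2 (Non-degenerate simplex).** There is $\sigma>0$ with $\|\Gamma x\|\ge\sigma\|x\|$ for all $x\perp\mathbf 1$.

The second assumption is the server singular value condition of Bao et al. Next we isolate what we need from the label distributions. For $m\in\mathbb R^c$, let $m^\circ$ be $m$ with one algebraically largest entry deleted. Define the *defect*
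$$D(m)=\|m\|+\tfrac18\|m^\circ\|-\langle m,\mathbf 1\rangle .$$
The true facets have normals $m=e_z$, and their defect is zero.

**Definition 5.3 (Scattered label distributions).** The honest $p_i$ are *$(k,t)$-scattered* if the following holds for all $m\in\mathbb R^c$ and $r\ge0$. Whenever $\langle m,p_i\rangle\ge-r$ for all but at most $k$ honest clients,
$$D(m)\le t\|m\|+80cr .$$

This property does not involve the model, so once it holds, it holds in every round. It also survives the addition of honest clients with arbitrary label distributions.

**Proposition 5.4 (Random partitions are scattered).** Fix $k\ge0$ and $\zeta\in(0,1)$, and put
$$\tau=\left(\sqrt{\frac kh}+2\sqrt{\frac{c\log(2h+1)+\log(4/\zeta)}h}\right)^2 .$$
There is an absolute constant $C_1$ such that, with probability at least $1-\zeta$:

(a) The Dirichlet partition is $(k,t)$-scattered, provided $t<1$, where
$$t=\min\left\{40c\,7^c\,(c\tau)^{1/\alpha},\ (C_1\tau/\rho)^{1/\alpha}\right\}.$$

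(b) The shard partition is $(k,0)$-scattered, provided $\tau<\rho/C_1$.

We state the lower bound before the upper bounds that match it.

**Proposition 5.5 (Lower bound for any AGR).** Let $\Gamma$ satisfy Assumption 5.2, and let $\ell=\|\gamma_1-\gamma_2\|\ge\delta$ be its longest edge. Let $\Gamma^x$ be $\Gamma$ with $\gamma_1$ replaced by $(1-x)\gamma_1+x\gamma_2$. Consider any of the following cases:

(a) the Dirichlet partition with $\epsilon=0$, $2f\le h$ and $x=\frac12(2f/h)^{1/\alpha}$;

(b) the Dirichlet partition with $cf\le h$, $x=\frac12\theta^c(cf/h)^{1/\alpha}$ and $\epsilon=\theta x\ell$, for any $\theta\in(0,1)$;

(c) the shard partition with $\epsilon=0$, $s/c\le f/h\le1$ and $x=\frac12$.

For every AGR without server data, even one that knows the partition law, $f$ attackers can force an error of at least $x\ell/(2c)$ with probability at least $1/4$, under $\Gamma$ or under $\Gamma^x$.

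**Theorem 5.6 (Upper bound for FACET).** Let Assumptions 5.1 and 5.2 hold, and let the honest label distributions be $(f,t)$-scattered. Suppose that
$$u:=t+240c\,\epsilon/\sigma\le\frac1{64c}.$$
Then, for every attack and after relabeling the vertices,
$$\|\hat\mu-\mu^*\|\le\max_z\|\hat\gamma_z-\gamma_z\|\le66\,c\,u\,\delta,\qquad\|\hat\mu_{\rm avg}-\Gamma\bar p\|\le5\beta\delta+241c^2\epsilon .$$

**Theorem 5.7 (Upper bound for FACET-LP).** Let Assumptions 5.1 and 5.2 hold, and let the honest label distributions be $(24000cf,t)$-scattered. Define $u$ as above. There is an absolute constant $C_2$ such that, if $u\le1/(C_2c)$ and $\|\Gamma^0-\Gamma\|\le\sigma/(400\sqrt c)$, then for every attack
$$\max_z\|\hat\gamma_z-\gamma_z\|\le C_2\,c\,u\,\delta .$$

Fix $c$, $\alpha$ and $\zeta$, and let there be $f\ge\log h$ attackers, so that $\tau=O(\beta)$. For small enough $\beta$ and $\epsilon/\sigma$, both rules satisfy
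$$\|\hat\mu-\mu^*\|^2=O\!\left(\beta^{2/\alpha}\delta^2+\frac{\delta^2}{\sigma^2}\,\epsilon^2\right)$$
on the Dirichlet partition, with probability at least $1-\zeta$. We draw five conclusions.

- *The exponent is optimal,* by Proposition 5.5(a). A rule that averages all reports inside the simplex has squared error of order $\beta^2\delta^2$ on the same partition.
- *The base of the power is optimal.* For fixed $f/h$ and $h\to\infty$, FACET's error is $O(\delta(cf/h)^{1/\alpha}+\delta\epsilon/\sigma)$, with a constant depending only on $c$. No rule has a bound of this form with $cf/h$ replaced by a smaller multiple of $f/h$. To see this, take $\theta$ small in Proposition 5.5(b) and let $\alpha\to0$.
- *Many classes cost only polynomial factors.* The second value of $t$ in Proposition 5.4 gives error $O(c\delta(C_1\tau/\rho)^{1/\alpha}+c^2\delta\epsilon/\sigma)$ with absolute constants.
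- *The shard partition has no floor.* When $\tau<s/(C_1c)$ and $\epsilon=0$, FACET returns $\mu^*$ exactly under every attack. By Proposition 5.5(c), no rule does so once $f/h\ge s/c$.
- *Server data is not needed for unbiasedness.* The output $\hat\mu_{\rm avg}$ is exact when $\beta=\epsilon=0$, and its error scales with the actual fraction $\beta$. This is consistent with the impossibility result of Bao et al., which ranges over all label distributions.

## 6 CONCLUSION

For the standard random partitions, the floor $\beta^2\delta^2$ falls to $\beta^{2/\alpha}\delta^2$ or to zero, and the clients alone reveal the honest simplex. These results concern rates. The constants are large, the noise must be small relative to the simplex, and we have run no experiments. It remains open whether a rule without server data attains the same guarantees in time polynomial in $c$.

## A MISSING PROOFS

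### A.1 Random Partitions Are Scattered

We show that a halfspace with positive defect cuts off many clients. The idea is to condition on the leading class being rare, and then to reweight the other classes so that the mean becomes negative.

Fix $m$ with $D=D(m)>0$. Order the classes so that $m_1$ is the deleted entry, and write $v=m^\circ$ and $c'=c-1$. If $v=0$, then $m_1\ge0$ and $D=0$. Hence $v\neq0$, and by homogeneity we may take $\|v\|=1$.

**Lemma A.1.** There is $a\in[1/3,9/4]^{c'}$ with $\|a-\mathbf 1\|^2\le2$ and
$$b:=-\langle a,v\rangle\ge\max\{1/8,\ D/4\}.$$

*Proof.* Let $S=\langle v,\mathbf 1\rangle$, so that $D=\|m\|-m_1+\frac18-S$.

If $m_1<0$, all entries are negative, $|m_1|\le1$ and $S\le-1$. Then $D\le\sqrt2+\frac98+|S|\le4|S|$, and $a=\mathbf 1$ works.

If $m_1\ge0$, put
$$x=\|m\|-m_1=\frac1{\sqrt{m_1^2+1}+m_1}\le1,\qquad a=\mathbf 1-\left(x+\tfrac14\right)v .$$
We have $v_z\le\min(m_1,1)$ and $x\min(m_1,1)\le\sqrt2-1$. So $a_z\ge1-(\sqrt2-1)-\frac14>\frac13$. Also $\|a-\mathbf 1\|\le\frac54$. Finally, $b=x+\frac14-S=D+\frac18$. ∎

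**Lemma A.2.** Let $q$ follow the partition law $\mathbb P$ on the classes $2,\dots,c$, and let $\mathcal E=\{\langle v,q\rangle\le-b/(5c)\}$. Then $\mathbb P(\mathcal E)\ge\rho/C$. For the Dirichlet partition, also $\mathbb P(\mathcal E)\ge7^{-c\alpha}/c'$.

*Proof.* We construct a law $\mathbb Q$, with density $\Lambda$ relative to $\mathbb P$, such that
$$\mathbb Q(\mathcal E)\ge\rho/1300,\qquad\mathbb E_{\mathbb P}\Lambda^{3/2}\le1+C\rho. \tag{1}$$
Hölder's inequality on $\mathcal E$ and on its complement then gives
$$\mathbb Q(\mathcal E)^{3/2}\,\mathbb P(\mathcal E)^{-1/2}+1-\tfrac32\mathbb Q(\mathcal E)\le1+C\rho .$$
Since $\rho\le1300\,\mathbb Q(\mathcal E)$, it follows that $\mathbb P(\mathcal E)\ge\mathbb Q(\mathcal E)/C$, which is the first claim.

We use Cantelli's inequality, $\Pr(Y\le\mathbb EY+\eta)\ge\eta^2/(\eta^2+\operatorname{Var}Y)$, with $\eta=|\mathbb EY|/2$.

*Shards.* Let $\Sigma=\sum_za_z\le9c/4$. Under $\mathbb Q$, each shard has class $z$ with probability $a_z/\Sigma$. Then $Y=\langle v,q\rangle$ has mean $-b/\Sigma$ and variance at most $9/(4s\Sigma)$. Thus $\eta^2/\operatorname{Var}Y\ge sb^2/(9\Sigma)\ge\rho/1296$. The event $Y\le-b/(2\Sigma)$ implies $\mathcal E$, which gives the first half of (1). For the second half,
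$$\mathbb E\Lambda^{3/2}\le\mathbb E\Lambda^2=\left(c'\|a\|^2/\Sigma^2\right)^s\le(1+18/c')^s\le1+C\rho .$$

*Dirichlet.* Let $\mathbb Q$ be the law of $(a_zq_z)_z/\langle a,q\rangle$ for $q\sim\mathbb P$. Under $\mathbb P$, the variable $Y=\sum_za_zv_zq_z$ satisfies
$$\mathbb EY=-\frac b{c'},\qquad\operatorname{Var}Y\le\frac{(9/4)^2}{c'(c'\alpha+1)} .$$
Again $\eta^2/\operatorname{Var}Y\ge\rho/1296$. Since $\langle a,q\rangle\le9/4$, we have $\mathbb Q(\mathcal E)\ge\mathbb P(Y\le-b/(2c'))$. This gives the first half of (1).

The laws $\mathbb P$ and $\mathbb Q$ arise by normalizing independent Gamma variables of shape $\alpha$, with scales $1$ and $a_z$ respectively. By Jensen's inequality, it suffices to bound the moment for these Gamma vectors. Direct integration gives
$$\mathbb E\Lambda^{3/2}\le\prod_z\phi(a_z)^\alpha,\qquad\phi(a)=\frac2{\sqrt a\,(3-a)} .$$
Since $\phi(1)=1$ and $\phi'(1)=0$, we have $\log\phi(a)\le C(a-1)^2$ on $[1/3,9/4]$. This proves (1).

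For the last claim, note that the $c'$ cyclic shifts of $q$ have the same law, and their values of $Y$ average to $-b/c'$. One of these values is at most $-b/c'$, so $\mathbb Q(\mathcal E)\ge1/c'$. Integrating out the sum of the Gamma variables gives
$$\Lambda(q)=\prod_za_z^{-\alpha}\Big(\sum_zq_z/a_z\Big)^{-c'\alpha}\le(27/4)^{c'\alpha}\le7^{c\alpha}.$$
Hence $\mathbb P(\mathcal E)\ge7^{-c\alpha}\,\mathbb Q(\mathcal E)$. ∎

**Proof of Proposition 5.4.** Write $\langle m,p\rangle=m_1p_1+(1-p_1)\langle v,q\rangle$, and put
$$\pi(m)=\Pr\big(\langle m,p\rangle\le-D/(80c)\big).$$
On $\mathcal E$ we have $\langle v,q\rangle\le-D/(20c)$.

For shards, $p_1=0$ with probability $(1-1/c)^s\ge1/4$. Conditionally on this event, $q\sim\mathbb P$. Hence
$$\pi(m)\ge\rho/C. \tag{2}$$

For the Dirichlet partition, $p_1$ is independent of $q$. The odds $O=p_1/(1-p_1)$ are a ratio of independent Gamma variables whose numerator has shape $\alpha$. The distribution function $F$ of the numerator satisfies $F(yx)\ge y^\alpha F(x)$ for $y\le1$, by a change of variables.

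By symmetry, $\Pr(O\le1)\ge c'/c$. Also $\Pr(O\le4/c)\ge1/2$. For $c\le4$ this follows from the previous bound, and for $c>4$ it follows from Markov's inequality for $p_1$. Therefore, for $y\le1$,
$$\Pr(O\le y)\ge\max\left\{\frac{c'}c\,y^\alpha,\ \frac12\min(1,cy/4)^\alpha\right\}. \tag{3}$$
Take $y=D/(40c\|m\|)$, which is at most 1 because $D\le(\frac98+\sqrt c)\|m\|$. On $\mathcal E\cap\{O\le y\}$ we have $1-p_1\ge\frac12$ and $\langle m,p\rangle\le-D/(80c)$. So
$$\pi(m)\ge\max\left\{\frac1c\Big(\frac D{40c\,7^c\|m\|}\Big)^\alpha,\ \frac\rho C\min\Big(1,\frac D{160\|m\|}\Big)^\alpha\right\}. \tag{4}$$

It remains to pass to the sample. Halfspaces in the simplex have VC dimension at most $c$. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) and Sauer's lemma give, with probability at least $1-\zeta$ and for all halfspaces at once,
$$P-P_h\le2\sqrt{P\cdot\frac{c\log(2h+1)+\log(4/\zeta)}h}.$$
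Here $P$ is the true mass and $P_h$ the empirical mass. On this event, a halfspace containing at most $k$ honest clients has $P\le\tau$.

Now suppose that $D(m)>t\|m\|+80cr$. By (2) or (4), with $C_1$ large enough, the halfspace $\{\langle m,p\rangle<-r\}$ has mass at least $\pi(m)>\tau$. It therefore contains more than $k$ honest clients. ∎

### A.2 Upper Bound for FACET

Put $\nu=3\epsilon/\sigma$, so that $u=t+80c\nu$. Let $\tilde p_i$ be any vectors with $\|\tilde p_i-p_i\|\le\nu$. Definition 5.3 has two consequences.

**(S1)** If $\langle m,\tilde p_i\rangle\ge-r$ for all but $k$ honest clients, then $D(m)\le u\|m\|+80cr$.

**(S2)** If a matrix $E$ satisfies $\|E\tilde p_i\|\le r$ for all but $k$ honest clients, then $(1-u)\|E\|\le80cr$.

For (S1), replace $r$ by $r+\nu\|m\|$ in the definition. For (S2), apply (S1) to $m=\pm E^\top y$, where $y$ is a top left singular vector. One of the two signs has $\langle m,\mathbf 1\rangle\le0$, and then $D(m)\ge\|m\|=\|E\|$.

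**Proof of Theorem 5.6.** Here $k=f$.

*Step 1: the subspace.* By (S2) with $r=0$, the honest $p_i$ span $\mathbb R^c$. Choose $c$ of them with the largest absolute determinant. By Cramer's rule, every honest $p_i$ is an affine combination of these with coefficients in $[-1,1]$. So every honest report is within $(c+1)\epsilon$ of the hull of the corresponding $c$ reports. By the choice of $\hat{\mathcal P}$, all but $f$ reports are within $(c+1)\epsilon$ of $\hat{\mathcal P}$.

Let $\tilde\Gamma$ consist of the projections of the $\gamma_z$ onto $\hat{\mathcal P}$, and let $R=\Gamma-\tilde\Gamma$. The distance from $\Gamma p_i$ to $\hat{\mathcal P}$ is $\|Rp_i\|$. It is at most $(c+2)\epsilon$ for all but $f$ honest clients. By (S2),
$$\|R\|\le240c^2\epsilon\le cu\sigma\le\sigma/64. \tag{5}$$
Hence the columns of $\tilde\Gamma$ form an affine basis of $\hat{\mathcal P}$. In this basis, a projected honest report has coordinates $\tilde p_i$ with $\|\tilde p_i-p_i\|\le\nu$.

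*Step 2: the volume.* Work in these coordinates. The simplex $\{x:\langle x,\mathbf 1\rangle=1,\ \min_zx_z\ge-\nu\}$ contains all honest reports. Its volume is $(1+c\nu)^{c-1}$ times that of the standard simplex.

Consider any feasible simplex of at most this volume. It is non-degenerate, since by (S2) no hyperplane contains all but $f$ honest reports. Let $M$ be the inverse of its vertex matrix, with rows $m_1,\dots,m_c$. The simplex is $\{Mx\ge0\}$, the columns of $M$ sum to one, and $|\det M|\ge(1+c\nu)^{-(c-1)}$. Hadamard's inequality and the AM–GM inequality give
$$\frac1c\sum_z\|m_z\|\ge|\det M|^{1/c}\ge1-u. \tag{6}$$

*Step 3: the facets.* The simplex misses at most $f$ honest reports. So (S1) with $r=0$ gives
$$(1-u)\|m_z\|+\tfrac18\|m_z^\circ\|\le\langle m_z,\mathbf 1\rangle .$$
The right sides sum to $c$. With (6), this yields
$$\sum_z\|m_z^\circ\|\le8c\big(1-(1-u)^2\big)\le16cu\le\tfrac14 .$$

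Call the deleted entry of a row its *leading* entry. In any column, the non-leading entries have total absolute value at most $16cu$. Each column sums to one, so it must contain a leading entry. There are exactly $c$ leading entries, so after permuting the rows they form the diagonal. In the maximum column sum norm,
$$\|M-I\|_{1\to1}\le32cu\le\tfrac12,\qquad\|M^{-1}-I\|_{1\to1}\le64cu. \tag{7}$$
In particular, the simplices under consideration form a compact set, and the minimum volume is attained.

*Step 4: the outputs.* For $x\perp\mathbf 1$ we have $\|\tilde\Gamma x\|\le\delta\|x\|_1$. Also $\sqrt2\sigma\le\|\gamma_1-\gamma_2\|\le2\delta$. By (5) and (7),
$$\|\hat\gamma_z-\gamma_z\|\le\|\tilde\Gamma(M^{-1}-I)e_z\|+\|R\|\le66cu\delta .$$

Every honest report enters $\hat\mu_{\rm avg}$, because $\|M\tilde p_i\|_1\le\frac32(1+\sqrt c\,\nu)\le2$. Every accepted report has coordinates of $\ell_1$ norm at most 4, so it is within $5\delta$ of $\tilde\Gamma\bar p$. Attackers make up at most a fraction $\beta$ of the accepted reports. Hence
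$$\|\hat\mu_{\rm avg}-\Gamma\bar p\|\le5\beta\delta+\epsilon+\|R\|\le5\beta\delta+241c^2\epsilon .\qquad∎$$

### A.3 Upper Bound for FACET-LP

**Proof of Theorem 5.7.** Put $k=24000cf$ and $\lambda=1/(300f)=80c/k$.

*Step 1: coordinates.* Let column $z$ of $A$ hold the barycentric coordinates of the projection of $\gamma_z$ onto the hull of $\Gamma^0$. On $\mathbf 1^\perp$, the least singular value of $\Gamma^0$ is at least $\sigma/2$. Hence
$$\|A-I\|\le\frac1{200\sqrt c},\qquad\|A^{-1}-I\|\le\frac1{100\sqrt c}.$$
Put $\tilde p_i=A^{-1}x_i$, whose entries sum to one. Honest clients have $\|\tilde p_i-p_i\|\le\nu$ and are not discarded. All retained clients have $\|\tilde p_i\|\le3$.

*Step 2: the facets.* Fix $z$ and substitute $m=A^\top y$. The linear program minimizes
$$\langle m,A^{-1}\mathbf 1\rangle+\lambda\sum_i\langle m,\tilde p_i\rangle_-\quad\text{subject to}\quad\langle m,A^{-1}e_z\rangle=1 .$$
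The vector $m^*=\kappa(e_z+\nu\mathbf 1)$ is feasible for some $\kappa\in[\frac12,2]$, and it pays no penalty on honest clients.

Let $m=m^*+w$ be feasible with no larger objective, and let $H=\sum_{\text{honest}}\langle m,\tilde p_i\rangle_-$. The constraint gives $|w_z|\le\|w\|/100$. The Byzantine penalties at $m$ and $m^*$ differ by at most $3\lambda f\|w\|=\|w\|/100$. Therefore
$$\lambda H\le-\langle w,\mathbf 1\rangle+\|w\|/50 .$$
All but $k$ honest clients have $\langle m,\tilde p_i\rangle\ge-H/k$. So (S1) gives $D(m)\le u\|m\|+\lambda H$, and hence
$$\|m\|+\tfrac18\|m^\circ\|\le\kappa(1+c\nu)+u\|m\|+\|w\|/50. \tag{8}$$

Let $m_{-z}$ be $m$ without its entry $m_z$. The left side of (8) is at least $m_z+\frac18\|m_{-z}\|$. This is clear if $m_z$ is the leading entry. Otherwise $m_z\le\|m_{-z}\|$, and then $\|m\|-m_z\ge(\sqrt2-1)\|m_{-z}\|$.

Now substitute into (8) the bounds
$$m_z\ge\kappa-\|w\|/100,\qquad\|m_{-z}\|\ge0.99\|w\|-2c\nu,\qquad\|m\|\le3+\|w\| .$$
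This gives $(0.09-u)\|w\|\le3u+3c\nu$, so $\|w\|\le Cu$.

Thus each program has a solution, and $m/\kappa$ is within $Cu$ of $e_z$. The matrix $M$ with these rows satisfies $\|M-I\|_{1\to1}\le Ccu$. The vector $\hat p_z=A^{-1}\hat x_z$ is $M^{-1}e_z$ rescaled to sum to one, so $\|\hat p_z-e_z\|_1\le Ccu$.

*Step 3: the lift.* For an honest client, $g_i$ and $\Gamma\tilde p_i$ have the same projection onto the hull of $\Gamma^0$. Their difference is therefore orthogonal to $\Gamma^0(\tilde p_i-p_i)$. Hence
$$\|g_i-\Gamma\tilde p_i\|\le\|\xi_i+(\Gamma^0-\Gamma)(\tilde p_i-p_i)\|\le2\epsilon .$$
So the candidate $\Gamma A^{-1}$ pays no penalty on honest clients.

Put $E=WA-\Gamma$. By optimality, the honest penalties at $W$ sum to at most $3f\|E\|$. All but $k$ honest clients then have $\|E\tilde p_i\|\le4\epsilon+3f\|E\|/k$. By (S2),
$$(1-u)\|E\|\le320c\epsilon+\|E\|/100 .$$
Thus $\|E\|\le Cc\epsilon\le Cu\delta$. Finally, $\hat\gamma_z-\gamma_z=\Gamma(\hat p_z-e_z)+E\hat p_z$ has norm at most $Ccu\delta$. ∎

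### A.4 Lower Bound for Any AGR

**Proof of Proposition 5.5.** Suppose that the laws of one honest report under $\Gamma$ and $\Gamma^x$ are within total variation distance $f/h$. Couple $h$ independent pairs of reports optimally. A binomial variable with integer mean has that mean as a median. So, with probability at least $1/2$, at most $f$ pairs differ.

In either world, the attackers draw the partners of the honest reports from this coupling. When at most $f$ partners differ, they submit those partners and fill their remaining slots with zeros. Otherwise they submit only zeros. With probability at least $1/2$, the server then receives the same multiset in both worlds. The two centroids are $x\ell/c$ apart, so in one world the error is at least $x\ell/(2c)$ with probability at least $1/4$.

It remains to bound the total variation distance in each case.

*(a)* The ratio $U=p_1/(p_1+p_2)$ has law $\mathrm{Beta}(\alpha,\alpha)$ and is independent of $(p_1+p_2,p_3,\dots,p_c)$. Passing from $\Gamma$ to $\Gamma^x$ replaces $U$ by $(1-x)U$. At $w\in(0,1-x)$, the density of $(1-x)U$ is
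$$\frac{(1-x)^{-\alpha}\,w^{\alpha-1}\big(1-\frac w{1-x}\big)^{\alpha-1}}{B(\alpha,\alpha)} .$$
Since $\alpha\le1$, this is at least the density of $U$. The distance is therefore $\Pr(U>1-x)=\Pr(U<x)$. A change of variables gives
$$\Pr(U<x)=\frac{(2x)^\alpha}{B(\alpha,\alpha)}\int_0^{1/2}w^{\alpha-1}(1-2xw)^{\alpha-1}\,dw\le\tfrac12(2x)^\alpha. \tag{9}$$
The right side equals $f/h$.

*(b)* Under $\Gamma$, use no noise. Under $\Gamma^x$, give each client with $p_1+p_2<\theta$ the noise $(\Gamma-\Gamma^x)p$, whose norm is at most $\theta x\ell$. These clients report the same vector in both worlds. By independence and (9), the distance is at most $\frac\omega2(2x)^\alpha$, where $\omega=\Pr(p_1+p_2\ge\theta)$.

By Sethuraman (1994), $p$ has the law of $(1-V)e_Z+Vp'$. Here $Z$ is a uniform class, $p'$ is a copy of $p$, $\Pr(V<\theta)=\theta^{c\alpha}$, and the three are independent. If $Z\notin\{1,2\}$, the event $p_1+p_2\ge\theta$ requires both $V\ge\theta$ and $p_1'+p_2'\ge\theta$. Hence
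$$\omega\le\frac2c+(1-\theta^{c\alpha})\,\omega,\qquad\text{so}\qquad\omega\le\frac2c\,\theta^{-c\alpha}.$$
The distance is thus at most $\frac1c(2x/\theta^c)^\alpha=f/h$.

*(c)* The two reports agree unless the client holds class 1. This happens with probability at most $s/c\le f/h$. ∎
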